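# Significance Tests with Neural Networks for Arbitrary Designs: The Detection Boundary over a Sobolev Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fallahgoul, Franstianto and Lin test a predictor through the mean squared partial derivative of a fitted network, assuming i.i.d. predictors with a positive density. We remove all conditions on where the predictors lie in the cube. We assume that the regression function belongs to a Sobolev ball of known radius. Given the predictors, the errors are independent and centered, with known bounds on their second and fourth moments.

For every design, the smallest detectable mean squared derivative is within constant factors of the value $\omega$ of a semidefinite program. The ratio tends to one whenever a two-point modulus $\eta$ is $o(\omega)$, and a quadratic statistic attains this boundary. The centered gradient statistic of a smooth network, fitted accurately by weighted penalized least squares, has a Gaussian approximation that is uniform over designs. When $\eta=o(\omega)$, it comes within a factor $4+o(1)$ of the boundary. For a predictor that is nearly a smooth function of the others, we find the order of the boundary, which has three regimes.

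## 1 Introduction

Which of several hundred overlapping characteristics help to predict returns? Fallahgoul, Franstianto and Lin (2024), henceforth FFL, fit a smooth multi-layer perceptron (MLP) and average its squared partial derivative over the sample. Their main result, Theorem 3.2.3, states a null limit for this statistic. It assumes i.i.d. predictors with a positive density, bounded homoscedastic errors, and a Sobolev target with a binary tree structure. Its normalization contains an unspecified constant, and it does not address power.

The density condition is hard to meet in asset pricing. In FFL's application, macroeconomic predictors repeat across stocks, several characteristics are indicators, and 702 predictors are generated from 86 variables. This leads to our question: *given the predictors actually observed, how small an effect can be detected, and how close does the gradient statistic come to that limit?*

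### 1.1 Primary contributions

We keep FFL's null hypothesis and Sobolev space, and make three contributions.

First, we give a Gaussian approximation for a centered gradient statistic that is uniform over all designs (Theorem 3.2.1). The predictors may be dependent, discrete, repeated or collinear. The errors may be unbounded and heteroscedastic of unknown form. No tree structure is needed.

Second, we determine the detection boundary for each design (Theorem 3.2.2). It is always of order $\omega$, and it equals $(1+o(1))\omega$ if $\eta=o(\omega)$. In that case the gradient statistic loses a factor of at most $4+o(1)$. The size guarantees hold in finite samples.

Third, we evaluate the boundary for i.i.d. predictors, both with a positive density and under near collinearity (Theorem 4.1). If the collinearity is not too severe and the errors are homoscedastic, slight undersmoothing gives a standard normal null limit (Corollary 4.2).

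These results have limits. The radius of the ball and the moment bounds are inputs to the tests. Errors must be independent given all predictors, which excludes feedback from errors to later predictors. We also change FFL's fitting criterion and drop their bound on the weights, so we make no claim about their unmodified statistic.

### 1.2 Literature review

#### 1.2.1 Contribution to inference with neural networks

The gradient statistic is due to Horel and Giesecke (2020). Fan, Wang and Zhao (2024) obtain normal limits from smoothed, debiased network derivatives. Hui, Liu and Song (2025) give a doubly robust network test for stationary mixing series. Lundborg et al. (2024) allow general learners and reach the minimax separation rate with splines. These results place conditions on the law of the predictors. Ours compare a test with the best possible test at the observed design.

#### 1.2.2 Contribution to minimax testing

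Sharp detection constants go back to Ermakov (1990); see Ingster and Sapatinas (2009) for regression. The closest work is Comminges and Dalalyan (2013). They find sharp constants for testing whether a nonnegative quadratic functional vanishes, including squared partial derivatives. They assume a uniform random design and a basis that diagonalizes both the functional and the smoothness class. For a general design, the sampling operator, the functional and the smoothness norm have no common eigenbasis.

For *linear* functionals, Donoho (1994) and Armstrong and Kolesár (2018) give optimality results at arbitrary designs. Juditsky and Nemirovski (2020) construct quadratic tests by semidefinite programming. To our knowledge, a sharp boundary for the present composite null at arbitrary designs is new.

Several tools are borrowed. Gaussian priors for sharp lower bounds follow Pinsker (1980) and Ermakov. The heteroscedasticity correction comes from Hartley, Rao and Kiefer (1969); see also Cattaneo, Jansson and Newey (2018) and Chao, Swanson and Woutersen (2023). The replacement argument for quadratic forms is as in Rotar' (1979). The main new step is Lemma A.1, which starts from a square-root identity used by Powers and Størmer (1970).

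Section 2 describes the model. Section 3 contains the general results, and Section 4 treats collinear predictors. Section 5 concludes. Proofs are in the appendices.

## 2 The setting

We write $|\cdot|$ for the Euclidean norm. For operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

### 2.1 Regression framework

Let $\mathcal X=[-1,1]^d$, $s=\lfloor d/2\rfloor+2$ and $\mathcal H=H^s(\mathcal X)$. Since $s>d/2+1$, this Sobolev space embeds in $C^1(\mathcal X)$. For arbitrary points $x_1,\dots,x_n\in\mathcal X$, we observe
$$Y_i=f_\star(x_i)+\varepsilon_i .$$
If the predictors are random, we condition on all of them.

**Assumption 2.1.** The function $f_\star$ lies in a centered ball $\mathcal F\subset\mathcal H$ of known radius. The errors are independent and centered, with $\sigma_i^2=E\varepsilon_i^2\le1$ and $E\varepsilon_i^4\le K$, where $K\ge3$.

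The variance bound 1 is a choice of units. We scale the norm of $\mathcal H$ so that $\mathcal F$ is the unit ball, and put $M=\sup_{f\in\mathcal F}\|f\|_\infty$.

### 2.2 The hypotheses

Fix a coordinate $j$ and a probability measure $\mu$ on $\mathcal X$. The empirical measure of the design gives FFL's statistic. Define
$$Af=(f(x_i))_{i\le n},\qquad Df=\partial_jf\in L^2(\mu),\qquad Q=D^*D,\qquad \mathcal T[f]=\int(\partial_jf)^2d\mu .$$
With $\mathcal H_0=\{f\in\mathcal H:\partial_jf\equiv0\}$, we test
$$H_0:f_\star\in\mathcal H_0\qquad\text{against}\qquad H_1:\mathcal T[f_\star]\ge\rho .$$

Fix $\alpha,\beta\in(0,1/2)$. The *detection boundary* $\rho^*$ is the infimum of those $\rho$ for which some test has size at most $\alpha$ and power at least $1-\beta$, uniformly under Assumption 2.1. Put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\kappa=\sqrt2(z_\alpha+z_\beta)$.

A pair $(\Sigma_0,\Sigma_1)$ of positive semidefinite finite-rank operators on $\mathcal H$ is *admissible* if both traces are at most 1 and the range of $\Sigma_0$ lies in $\mathcal H_0$. Define
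$$\omega=\sup\{\operatorname{tr}Q\Sigma_1:\ (\Sigma_0,\Sigma_1)\text{ admissible},\ \|A(\Sigma_1-\Sigma_0)A^*\|_F\le\kappa\},\tag{1}$$
$$\eta=\sup\{\mathcal T[g]:\ \|g\|^2+|Ag|^2\le1\}.\tag{2}$$
Roughly, $\eta$ is the effect that a single function can hide in the noise, and $\omega$ is the effect that a random function can hide. Rank-one choices of $\Sigma_1$ give $\omega\ge(1\wedge\kappa)\eta>0$.

### 2.3 Deep neural networks

A *smooth MLP* has any fixed number of hidden layers, a nonpolynomial activation $\psi\in C^\infty$, and unrestricted width and weights. These networks are dense in $\mathcal H$. For one hidden layer, this follows from Theorem E.1 below. Further layers can approximate the identity: if $\psi'(b)\ne0$, then $(\psi(b+ut)-\psi(b))/(u\psi'(b))\to t$ in $C^s$ on bounded sets as $u\to0$.

## 3 Inference for smooth MLPs

### 3.1 Fitting the network

A *certificate* is a triple $(H,\lambda_0,\lambda_1)$, with $H$ a symmetric $n\times n$ matrix and $\lambda_0,\lambda_1\ge0$, such that
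$$\langle Af,HAf\rangle\ge\mathcal T[f]-\lambda_1\|f\|^2\ \ (f\in\mathcal H),\qquad \langle Af,HAf\rangle\le\lambda_0\|f\|^2\ \ (f\in\mathcal H_0).\tag{3}$$
Taking traces against a pair in (1) shows that every certificate satisfies
$$\omega\le\lambda_0+\lambda_1+\kappa\|H\|_F.\tag{4}$$

Choose $a\ge1\vee3M$. Let $P$ be the spectral projection of $AA^*$ on $[a^2,\infty)$, and set
$$\omega_a=\min\{\lambda_0+\lambda_1+\kappa\|H\|_F+a\|H\|:\ (3)\text{ holds and }H=PHP\}.\tag{5}$$
The minimum exists because $(0,0,\|Q\|)$ is feasible and the sublevel sets are compact.

**Theorem 3.1.1 (Cost of regularization).** *For every $\gamma>0$ there is $C$, depending only on $(a,\gamma,\kappa)$, such that*
$$\omega\le\omega_a\le(1+\gamma)\omega+C\eta .$$

Fix a minimizer $(H,\lambda_0,\lambda_1)$ of (5). Then $\lambda_1>0$, since some smooth $g$ has $Ag=0$ and $\mathcal T[g]>0$. With $H_+$ the positive part of $H$, the training criterion is
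$$\mathcal L(g)=\langle Y-Ag,H_+(Y-Ag)\rangle+\lambda_1\|g\|^2 .$$
Let $\hat f_n$ be any measurably chosen smooth MLP with
$$\mathcal L(\hat f_n)\le\min_{\mathcal H}\mathcal L+\frac{\omega_a}{a(1+|Y|^2)}.\tag{6}$$
Such networks exist by density. The exact minimizer over $\mathcal H$ has partial derivative $GY$, where
$$G=D(A^*H_+A+\lambda_1I)^{-1}A^*H_+ .$$
Put $V=G^*G$.

### 3.2 Test statistics

For a symmetric matrix $B$, let $J(B)=(I-P)\operatorname{diag}(c)(I-P)$, with the vector $c$ chosen so that $J(B)$ and $B$ have the same diagonal. Appendix B shows that $c$ exists and is unique. Put $B^\circ=B-J(B)$. The *centered gradient statistic* is
$$S_n=\mathcal T[\hat f_n]-Y^\top J(V)Y .$$
The correction is a weighted sum of squares of the residuals $(I-P)Y$.

**Theorem 3.2.1 (Distribution of $S_n$).** *Under Assumption 2.1, let*
$$m=\|GAf_\star\|^2,\qquad \nu^2=2\sum_{i,k}(V^\circ_{ik})^2\sigma_i^2\sigma_k^2,\qquad \xi\sim N(0,1).$$
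*Then $|\sqrt m-\sqrt{\mathcal T[f_\star]}|\le\sqrt{\lambda_1}\|f_\star\|$. For every $\varphi$ whose first three derivatives are bounded by 1,*
$$\Big|E\varphi\Big(\frac{S_n-m}{\omega_a}\Big)-E\varphi\Big(\frac{\nu\xi}{\omega_a}\Big)\Big|\le\frac C{\sqrt a}\Big(1+\frac{\mathcal T[f_\star]}{\omega_a}\Big)^{1/2},$$
*where $C$ depends only on $(\kappa,K,M)$.*

Under the null, $0\le m\le\lambda_1$ and the error is at most $Ca^{-1/2}$. For a poorly informative design, $\nu/\omega_a$ may be small. The next theorem, our main result, covers that case as well.

**Theorem 3.2.2 (Detection boundary).** *Let Assumption 2.1 hold and let $\gamma\in(0,1/3)$. There are $a$ and $C$, depending only on $(\gamma,\alpha,\beta,K,M)$, such that the following hold for every $n$, every design and every $\mu$.*

*(i) The test that rejects when*
$$Y^\top H^\circ Y>\lambda_0+\sqrt2z_\alpha\|H\|_F+\gamma\omega_a$$
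*has size at most $\alpha$. Its power is at least $1-\beta$ if $\mathcal T[f_\star]\ge(1+5\gamma)\omega+C\eta$.*

*(ii) The test that rejects when*
$$S_n>\lambda_1+\sqrt2z_\alpha\|V\|_F+2\gamma\omega_a$$
*has size at most $\alpha$. Its power is at least $1-\beta$ if $\mathcal T[f_\star]\ge4(1+5\gamma)\omega+C\eta$.*

*(iii) We have $\rho^*\ge(1-3\gamma)\omega-C\eta$, even if the errors are known to be standard normal.*

*Moreover, $c'\omega\le\rho^*\le C'\omega$ for positive constants depending only on $(\alpha,\beta,K,M)$. Along any sequence of problems with $\alpha,\beta$ fixed, $K,M$ bounded and $\eta/\omega\to0$,*
$$\rho^*/\omega\to1 .$$

The constants depend on the dimension only through $M$. When $\eta=o(\omega)$, unknown variances and non-Gaussian errors cost nothing to first order, relative to standard normal errors.

### 3.3 Computing the critical values

Let $\mu$ be the empirical measure. Let $K_1$ be the $2n\times2n$ Gram matrix of the functionals $f\mapsto f(x_i)$ and $f\mapsto n^{-1/2}\partial_jf(x_i)$ on $\mathcal H$. Let $K_0$ be the Gram matrix of the evaluations on $\mathcal H_0$. Then (3) becomes
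$$K_1^{1/2}\begin{pmatrix}-H&0\\0&I\end{pmatrix}K_1^{1/2}\preceq\lambda_1I,\qquad K_0^{1/2}HK_0^{1/2}\preceq\lambda_0I .$$
Thus (5) is a finite semidefinite program that does not involve the responses. The minimum in (6) has a closed form, so the tolerance can be checked. We do not bound the width or training time needed to reach it.

## 4 A model with collinear predictors

Fix $d\ge2$ and the ball $\mathcal F$. Write $Z$ for the coordinates other than $X_j$. Suppose the predictors are i.i.d. with law $P_X$ and
$$X_j=g_0(Z)+\tau U,\qquad 0<\tau=\tau_n\le1/4 .\tag{7}$$
Here $g_0$ is a fixed $C^\infty$ function with $|g_0|\le1/4$. The density of $(U,Z)$ on $[0,1]\times[-1,1]^{d-1}$ lies between two fixed positive constants. We also allow FFL's design, with a density bounded above and below on $\mathcal X$, and assign it the value $\tau=1$. Define
$$r_n=\begin{cases}\tau^{-1}(\tau^3/n^2)^{(2s-2)/(4s+d)},&\tau\ge n^{-2/(4s+d-3)},\\[2pt](n\tau^2)^{-(4s-6)/(4s+d-7)},&n^{-1/2}\le\tau<n^{-2/(4s+d-3)},\\[2pt]1,&\tau<n^{-1/2}.\end{cases}$$

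**Theorem 4.1 (Three regimes).** *Let $\mu$ be $P_X$ or the empirical measure. With probability tending to one, $\rho^*\asymp\omega\asymp r_n$. If $n\tau^2\to\infty$, then $\eta/\omega\to0$ in probability. With probability tending to one, the tests of Theorem 3.2.2 built from the empirical measure also have power at least $1-\beta$ whenever $\int(\partial_jf_\star)^2dP_X\ge Cr_n$.*

These tests need no knowledge of $g_0$ or $\tau$. The boundary tends to zero exactly when $n\tau^2\to\infty$. For FFL's design, $r_n=n^{-4(s-1)/(4s+d)}=o(n^{-1/2})$, whereas their normalization $U(C',\epsilon_n)^2$ is of larger order than $n^{-1/2}$.

**Corollary 4.2 (Pivotal limit).** *In the setting of Theorem 4.1, suppose that $n\tau^2\to\infty$ and that Assumption 2.1 holds with a fixed common variance $\sigma^2>0$. There are $R_n,a_n\to\infty$, with $R_n$ as slow as desired, for which the following holds. Build $S_n$ for the ball $R_n\mathcal F$ with $a=a_n$, and let $\hat\sigma^2=|(I-P)Y|^2/\operatorname{tr}(I-P)$. Then*
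$$\frac{S_n}{\sqrt2\,\hat\sigma^2\|V^\circ\|_F}\xrightarrow{d}N(0,1)$$
*uniformly over $f_\star\in\mathcal F\cap\mathcal H_0$. The ratio tends to infinity in probability if $f_\star\in\mathcal F$ and $\mathcal T[f_\star]\ge R_n^2r_n$.*

## 5 Conclusion

Over a known Sobolev ball with independent errors, one semidefinite program measures how much a design can reveal about a partial derivative. It gives the order of the detection boundary for every design, and the exact constant when $\eta=o(\omega)$. After reweighting and centering, the gradient statistic of a smooth MLP attains that order. Two questions remain open here: whether the factor 4 can be removed for a gradient statistic, and whether a comparable result holds for the nonconvex binary tree class.

## A Proof of Theorem 3.1.1

The first inequality is (4). For the second, multiply the pair in the next lemma by $\kappa/(\kappa+u)$. It is then feasible in (1), and we take $u$ small.

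**Lemma A.1.** *For $u\in(0,1)$ there is an admissible pair with*
$$\|\Sigma_i\|\le u,\qquad \|A\Sigma_iA^*\|\le u,\qquad \|A(\Sigma_1-\Sigma_0)A^*\|_F\le\kappa+u,$$
*and $\operatorname{tr}Q\Sigma_1\ge(1-u)\omega_a-C(a,u,\kappa)\eta$.*

Put $\bar A=PA$ and $\bar\eta=(1+a^2)\eta$. Since $\|A-\bar A\|\le a$, definition (2) gives
$$Q\preceq\eta(I+A^*A)\preceq\bar\eta(I+\bar A^*\bar A).\tag{A.1}$$

### A.1 Step I: Duality

In this step, all matrices are symmetric and supported on the range of $P$. Let $\Psi(B)$ be the supremum of $\operatorname{tr}Q\Sigma_1$ over admissible pairs and matrices $E_1,E_2$ with
$$\bar A(\Sigma_1-\Sigma_0)\bar A^*-E_1-E_2=B,\qquad \|E_1\|_F\le\kappa,\quad\|E_2\|_1\le a .$$
The function $\Psi$ is concave, bounded above, and nonnegative near 0. It therefore has a supergradient $H'$ at 0. For all admissible pairs and all $E_1,E_2$ within these norm bounds,
$$\big(\operatorname{tr}Q\Sigma_1-\langle H',A\Sigma_1A^*\rangle\big)+\langle H',A\Sigma_0A^*\rangle+\langle H',E_1\rangle+\langle H',E_2\rangle\le\Psi(0).$$
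Maximize the four terms separately. The first two suprema are valid choices of $\lambda_1$ and $\lambda_0$ in (3). The others are $\kappa\|H'\|_F$ and $a\|H'\|$. Hence $\omega_a\le\Psi(0)$.

We may therefore choose an admissible pair with $\operatorname{tr}Q\Sigma_1\ge(1-u)\omega_a$ such that $B_i=\bar A\Sigma_i\bar A^*$ satisfy
$$\Delta:=B_1-B_0=E_1+E_2,\qquad\|\Delta\|_F\le\Lambda:=\kappa+a .$$

### A.2 Step II: Removing strongly observed directions

For some $n'$, write $\Sigma_i=W_iW_i^*$ with $W_i:\mathbb R^{n+n'}\to\mathcal H$. The matrices $\bar AW_i$ and $[B_i^{1/2},0]$ have the same row Gram matrix. After multiplying $W_i$ on the right by an orthogonal matrix, we may assume they are equal. Admissibility gives $DW_0=0$.

Set
$$R=\tfrac12(B_0^{1/2}+B_1^{1/2}),\qquad \Gamma=B_1^{1/2}-B_0^{1/2},$$
so that $\Delta=R\Gamma+\Gamma R$. In an eigenbasis of $R$, with eigenvalues $r_k\ge0$, this reads $\Delta_{kl}=(r_k+r_l)\Gamma_{kl}$. Let $\Pi_t$ be the spectral projection of $R$ on $[0,t)$. Then
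$$\|\Gamma(I-\Pi_t)\|_F\le\Lambda/t .\tag{A.2}$$

For $\theta\in(0,1)$, define $\Sigma_i'=W_i(\Pi_\theta\oplus I)W_i^*$. This pair is admissible, and
$$B_i':=\bar A\Sigma_i'\bar A^*=B_i^{1/2}\Pi_\theta B_i^{1/2}.$$

*Loss of effect.* Using $DW_0=0$, then (A.1) and (A.2),
$$\operatorname{tr}Q(\Sigma_1-\Sigma_1')=\big\|D(W_1-W_0)\big((I-\Pi_\theta)\oplus0\big)\big\|_F^2\le\bar\eta(4+\Lambda^2/\theta^2).$$

*Operator norms.* Take $t=\theta^{-1/3}>\theta$. Since $0\preceq B_i^{1/2}\preceq2R$, Cauchy–Schwarz gives $\|\Pi_tB_i^{1/2}\Pi_\theta\|\le2\sqrt{t\theta}$. Also,
$$(I-\Pi_t)B_i^{1/2}\Pi_\theta=\pm\tfrac12(I-\Pi_t)\Gamma\Pi_\theta,$$
which has norm at most $\Lambda/t$. Hence $\|B_i'\|\le p^2$, where $p=(2+\Lambda)\theta^{1/3}$.

*Frobenius distance.* The difference $\Delta'=B_1'-B_0'$ equals $R\Pi_\theta\Gamma+\Gamma\Pi_\theta R$. Its entries are
$$\Delta'_{kl}=(r_k1_{r_k<\theta}+r_l1_{r_l<\theta})\Gamma_{kl}.$$
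Each is $\Delta_{kl}$ times a number in $[0,1]$. Therefore
$$\|\Delta'\|_F^2\le\langle\Delta',E_1+E_2\rangle\le\kappa\|\Delta'\|_F+ap^2,$$
and $\|\Delta'\|_F\le\kappa+\sqrt a\,p$.

### A.3 Step III: Removing large prior variances

For $w\in(0,1)$, obtain $\Sigma_i''$ from $\Sigma_i'$ by deleting the eigenvalues above $w$. Admissibility is preserved. The deleted part $\Theta_i$ has rank at most $1/w$ and satisfies $\Theta_i\preceq\Sigma_i'$. Thus
$$\operatorname{tr}\bar A\Theta_i\bar A^*\le p^2/w,\qquad \operatorname{tr}Q\Theta_1\le\bar\eta(1+p^2/w).$$

The operator $\bar A(\Sigma_i'')^{1/2}$ has norm at most $p$. The operator $(A-\bar A)(\Sigma_i'')^{1/2}$ has norm at most $a\sqrt w$ and Frobenius norm at most $a$. Consequently $\|A\Sigma_i''A^*\|\le(p+a\sqrt w)^2$ and
$$\|A(\Sigma_1''-\Sigma_0'')A^*\|_F\le\kappa+\sqrt a\,p+2p^2/w+4ap+2a^2\sqrt w .$$
Choose $w$ small and then $\theta$ small, both depending only on $(a,u,\kappa)$. The pair $(\Sigma_0'',\Sigma_1'')$ proves the lemma. ∎

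## B Proof of Theorem 3.2.1

### B.1 A general certificate

**Lemma B.1.** *Let $(H,\lambda_0,\lambda_1)$ be any certificate with $H=PHP$ whose objective in (5) is at most $v$. Let $S$ be a statistic with $|S-Y^\top H^\circ Y|\le2v/a$. Put $m=\langle Af_\star,HAf_\star\rangle$ and $\nu^2=\operatorname{Var}(\varepsilon^\top H^\circ\varepsilon)$. Then $\nu\le\sqrt2(1+2M/a)\|H\|_F$ and*
$$S=m+\varepsilon^\top H^\circ\varepsilon+e,\qquad Ee^2\le Cv(v+|m|)/a .\tag{B.1}$$
*For $\varphi$ as in Theorem 3.2.1,*
$$|E\varphi((S-m)/v)-E\varphi(\nu\xi/v)|\le Ca^{-1/2}(1+|m|/v)^{1/2}.\tag{B.2}$$
*Here $C$ depends only on $(\kappa,K,M)$.*

*Proof.* We treat the correction, the linear term and the quadratic term in turn.

*The correction.* Since $P\preceq AA^*/a^2$, we have $\ell:=\max_iP_{ii}\le M^2/a^2\le1/9$. The vector $c$ solves $\Omega c=(H_{ii})_i$, where $\Omega_{ik}=((I-P)_{ik})^2$. The matrix $I-\Omega$ is symmetric, with absolute row sums $3P_{ii}-2P_{ii}^2\le1/3$. So $\Omega^{-1}$ exists and has norm at most 2 on both $\ell^2$ and $\ell^\infty$.

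From $H=PHP$ we get $|H_{ii}|\le\ell\|H\|$ and $\sum_iH_{ii}^2\le\ell\|H\|_F^2$. Writing $J=J(H)$,
$$\|J\|\le2M^2v/a^3,\qquad\|J\|_F\le2M\|H\|_F/a .$$
This bounds $\nu$, because $\nu^2\le2\|H^\circ\|_F^2$. Since $|(I-P)Af_\star|\le a$, we also have
$$|JAf_\star|+|\langle Af_\star,JAf_\star\rangle|\le Cv/a .$$

*The linear term.* By (3), the form $[f,g]=\langle Af,HAg\rangle+\lambda_1\langle f,g\rangle$ is positive semidefinite. Every unit vector in the range of $P$ equals $Ag$ for some $g$ with $\|g\|\le1/a$. For such $g$ we have $[g,g]\le2v/a$, while $[f_\star,f_\star]\le|m|+v$. As $HAf_\star$ lies in the range of $P$, Cauchy–Schwarz yields
$$|HAf_\star|\le\sqrt{2v(v+|m|)/a}+v/a .$$
Now (B.1) follows from
$$Y^\top H^\circ Y=m+\varepsilon^\top H^\circ\varepsilon+2\varepsilon^\top H^\circ Af_\star-\langle Af_\star,JAf_\star\rangle .$$

*The quadratic term.* Replace the $\varepsilon_i$ one at a time by independent $N(0,\sigma_i^2)$ variables. Since $H^\circ$ has zero diagonal, the quadratic form is affine in each variable. Its slope in the $i$th variable is independent of that variable and has third absolute moment at most $C(\sum_k(H^\circ_{ik})^2)^{3/2}$. By Taylor's formula, the total change in $E\varphi(\cdot/v)$ is at most
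$$C\|H^\circ\|\,\|H^\circ\|_F^2/v^3\le C/a .$$

The Gaussian form has the law of $\sum_kt_k(\xi_k^2-1)$, with independent standard normal $\xi_k$, $2\sum t_k^2=\nu^2$ and $\max|t_k|\le\|H^\circ\|$. Replacing these summands by normal variables of equal variance costs at most $C\sum|t_k|^3/v^3\le C/a$. Together with (B.1), this proves (B.2). ∎

### B.2 The gradient statistic

Return to the minimizer of (5). Let $\mathsf M=A^*H_+A+\lambda_1I$. By (3), $Q\preceq\mathsf M$. Hence
$$0\preceq V\preceq H_+A\mathsf M^{-1}A^*H_+\preceq H_+,\qquad\|GA-D\|=\lambda_1\|D\mathsf M^{-1}\|\le\sqrt{\lambda_1}.$$
The second relation proves the claim about $\sqrt m$. It also shows that $(2V,2\lambda_1,2\lambda_1)$ is a certificate. We have $V=PVP$, and the objective of this certificate is at most $v=4\omega_a$.

Let $\tilde f$ minimize $\mathcal L$ over $\mathcal H$. Then $\mathcal T[\tilde f]=Y^\top VY\le\omega_a|Y|^2/a$, and
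$$\mathcal T[\hat f_n-\tilde f]\le\langle\hat f_n-\tilde f,\mathsf M(\hat f_n-\tilde f)\rangle=\mathcal L(\hat f_n)-\mathcal L(\tilde f).$$
By (6) and Cauchy–Schwarz, $|\mathcal T[\hat f_n]-\mathcal T[\tilde f]|\le3\omega_a/a$. Thus Lemma B.1 applies to $S=2S_n$ with this certificate. The theorem follows, since $\|GAf_\star\|^2\le2\mathcal T[f_\star]+2\omega_a$. ∎

## C Proof of Theorem 3.2.2

### C.1 Size and power

In the setting of Lemma B.1, reject when $S>t$, where
$$t=\lambda_0+\sqrt2z_\alpha\|H\|_F+\gamma v\le2v .$$
Under the null, $-\lambda_1\le m\le\lambda_0$. For large $a$ we therefore have $t-m\ge z_\alpha\nu+\gamma v/2$. Apply (B.2) to an indicator smoothed over an interval of length $\gamma/4$. Since $\nu\le Cv$,
$$\mathbb P(S>t)\le\mathbb P(\nu\xi>z_\alpha\nu+\gamma v/4)+\frac{C}{\gamma^3\sqrt a}\le1-\Phi(z_\alpha+c\gamma)+\frac{C}{\gamma^3\sqrt a}$$
for some $c>0$. This is at most $\alpha$ when $a$ is large.

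Now suppose $\mathcal T[f_\star]\ge(1+2\gamma)v$. By (3),
$$m\ge t+\sqrt2z_\beta\|H\|_F+\gamma v .$$
If $m>C_1v$ for a large constant $C_1$, then (B.1) and Chebyshev's inequality give $\mathbb P(S\le t)\le C/C_1\le\beta$. If $m\le C_1v$, the preceding argument applied to the lower tail gives $\mathbb P(S\le t)\le\beta$ for large $a$.

For (i), use the minimizer of (5) with $v=\omega_a$. For (ii), use the certificate of Section B.2 with $v=4\omega_a$. Theorem 3.1.1 and $(1+2\gamma)(1+\gamma)\le1+5\gamma$ complete both parts.

### C.2 Lower bound

Let the errors be standard normal. Take the pair of Lemma A.1 with $u\le\gamma$, and put
$$q=\operatorname{tr}Q\Sigma_1\ge(1-u)\omega-C\eta .$$
If $q<\eta$, then (iii) holds after enlarging $C$. Assume $q\ge\eta$.

Under prior $i$, draw $f\sim N(0,(1-\gamma)\Sigma_i)$. Prior 0 is supported on $\mathcal H_0$. Under either prior, $E\|f\|^2\le1-\gamma$ and $\operatorname{Var}\|f\|^2\le2u$. By (A.1), $\|\Sigma_1^{1/2}Q\Sigma_1^{1/2}\|\le2u\eta$. Under prior 1, $\mathcal T[f]$ therefore has mean $(1-\gamma)q$ and variance at most $4u\eta q\le4uq^2$.

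Suppose a test has size at most $\alpha$ and power at least $1-\beta$ at separation $(1-2\gamma)q$. By Chebyshev's inequality, it rejects with probability at most $\alpha+2u/\gamma^2$ under mixture 0, and at least $1-\beta-6u/\gamma^2$ under mixture 1.

The mixtures are $N(0,C_i)$, with $C_i=I+(1-\gamma)A\Sigma_iA^*$. The eigenvalues $t_k$ of $C_0^{-1/2}(C_1-C_0)C_0^{-1/2}$ satisfy
$$\max|t_k|\le u,\qquad\sum t_k^2\le(1-\gamma)^2(\kappa+u)^2 .$$
Under mixtures 0 and 1 respectively, the log-likelihood ratio has the law of
$$\tfrac12\sum_k\Big(\frac{t_k\xi_k^2}{1+t_k}-\log(1+t_k)\Big)\qquad\text{and}\qquad\tfrac12\sum_k\big(t_k\xi_k^2-\log(1+t_k)\big).$$

Suppose such tests existed along a sequence of problems with $u\to0$. Pass to a subsequence on which $\frac12\sum t_k^2\to b^2$, where $0\le b\le(1-\gamma)(z_\alpha+z_\beta)$. The two laws converge to $N(\mp b^2/2,b^2)$, by Lyapunov's theorem if $b>0$ and by Chebyshev's inequality if $b=0$. The Neyman–Pearson lemma then gives
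$$1-\beta\le\Phi(b-z_\alpha)<1-\beta,$$
a contradiction. So for some $u$ depending only on $(\gamma,\alpha,\beta)$, we have $\rho^*\ge(1-2\gamma)q$. This proves (iii).

### C.3 The final assertions

Let $c_0=1\wedge\frac12(z_\alpha+z_\beta)$ and let $g$ be feasible in (2). With standard normal errors, a level-$\alpha$ test of $0$ against $c_0g$ has power at most $\Phi(c_0-z_\alpha)<1-\beta$. Hence $\rho^*\ge c_0^2\eta$. Combining this with (iii) at $\gamma=1/6$ gives $\rho^*\ge c'\omega$.

Part (i) and $\eta\le\omega/(1\wedge\kappa)$ give $\rho^*\le C'\omega$. If $\eta/\omega\to0$, divide (i) and (iii) by $\omega$, pass to the limit, and then let $\gamma\downarrow0$. ∎

## D Proofs of Theorem 4.1 and Corollary 4.2

### D.1 Local polynomials

The change of variable $x_j\mapsto x_j-g_0(z)$ maps $\{|x_j-g_0(z)|<1/2\}$ onto a box. It preserves $\partial_j$, and it preserves Sobolev norms on this region up to constants. We may thus place the design on the slab $[0,\tau]\times[-1,1]^{d-1}$. For FFL's design, the slab is $\mathcal X$ itself.

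For $h>0$, put
$$N(h)=(h\vee\tau)h^{-d},\qquad b(h)=\frac{h^{2s-2}}{h\vee\tau},\qquad w(h)=\frac1{n(h\wedge\tau)^2}.$$
For $h\le1/4$, partition the slab into congruent cells $I$, with side comparable to $h\wedge\tau$ in direction $j$ and to $h$ in the others. Their number is of order $N(h)$.

We use a bounded number of scales, each with $N(h)\le n^c$ for some fixed $c<1$. With probability tending to one, every cell and every polynomial $p$ of degree below $s$ satisfy
$$\int_Ip^2d\mu\asymp N(h)^{-1}\sup_Ip^2\tag{D.1}$$
for both choices of $\mu$. For $P_X$, this is equivalence of norms after rescaling. For the empirical measure, apply Bernstein's inequality to the Gram matrix entries and take a union bound. In the same way, the concentric half-size copy of each cell has mass of order $1/N(h)$. We work on this event.

The cells lie in disjoint boxes $I^+$ whose sides are all comparable to $h$. By Theorem E.2, each $f\in\mathcal F$ has a piecewise polynomial approximation $p$ with
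$$n^{-1}\sum_i(f-p)(x_i)^2\lesssim h^2b(h),\qquad\|\partial_j(f-p)\|_{L^2(\mu)}^2\lesssim b(h).\tag{D.2}$$

### D.2 Upper bounds

Let $G_hy$ be the partial derivative of the cellwise least squares polynomial fit to $y$. Polynomials of degree below $s$ satisfy $\sup_I|\partial_jp|\lesssim\sup_I|p|/(h\wedge\tau)$. By (D.1) and (D.2),
$$\|G_h\|^2\lesssim w(h),\qquad\|G_hA-D\|^2\lesssim h^2b(h)/(h\wedge\tau)^2 .$$

We claim that there is a linear map $\tilde G$ with
$$\operatorname{rank}\tilde G\lesssim N(h),\qquad\|\tilde G\|^2\lesssim w(h),\qquad\|\tilde GA-D\|^2\lesssim b(h)+w(h).\tag{D.3}$$
For $h\le\tau$, take $\tilde G=G_h$. For $h>\tau$, let $h_0=\tau\vee n^{-1/(2s-1)}$. Then $N(h_0)\le n^{(d-1)/(2s-1)}$, $w(h_0)=w(h)$, and
$$\|G_{h_0}A-D\|^2\lesssim h_0^{2s-1}/\tau^2\le b(h)+w(h).$$
Let $\tilde G$ be $G_{h_0}$ followed by the $L^2(\mu)$ projection on the piecewise polynomials of scale $h$. By (D.2), this satisfies (D.3).

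With $\lambda=\|\tilde GA-D\|^2$, the triple $(2\tilde G^*\tilde G,2\lambda,2\lambda)$ is a certificate. From (2), (3) and (4),
$$\omega\lesssim b(h)+w(h)\sqrt{N(h)},\qquad\eta\lesssim b(h)+w(h).\tag{D.4}$$

### D.3 Lower bound and choice of scale

For each cell, let $g_I(x)=(x_j-t_I)\chi_I(x)$, where $t_I$ is the midpoint of $I$ in direction $j$. Here $\chi_I$ is a smooth cutoff at scale $h$. It equals 1 on the half-size copy of $I$, and its support meets the slab only within $I$. Then
$$\|g_I\|^2\lesssim h^{d+2-2s},\qquad\mathcal T[g_I]\gtrsim\frac1{N(h)},\qquad|Ag_I|^2\lesssim\frac1{w(h)N(h)} .$$
The vectors $Ag_I$ have disjoint supports. Take $\Sigma_0=0$ and $\Sigma_1=c\,b(h)\sum_Ig_I\otimes g_I$ with $c$ small. This pair is feasible in (1) whenever $b(h)\le w(h)\sqrt{N(h)}$, and it gives $\omega\gtrsim b(h)$.

The ratio $b/(w\sqrt N)$ is increasing in $h$. Let $\delta$ be the point where it equals 1. Explicitly,
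$$\delta^{4s+d}=\tau^3/n^2\ \text{ if }\delta\le\tau,\qquad\delta^{4s+d-7}=(n\tau^2)^{-2}\ \text{ if }\delta\ge\tau .$$
If $\delta>1/4$, the choice $h=1/4$ and the bound $\omega\le\|Q\|\lesssim1$ give $\omega\asymp1\asymp r_n$.

If $\delta\le1/4$, then $\sqrt{N(\delta)}\le n\delta^{2s-1}$ and $N(\delta)\le\delta^{-d}$. Since $2s-1>d$, it follows that $N(\delta)\le n^{2/3}$. We may therefore take $h=\delta$, which gives $\omega\asymp b(\delta)=r_n$. Theorem 3.2.2 gives the same order for $\rho^*$.

If $n\tau^2\to\infty$, then $\delta\to0$ and $N(\delta)\ge\delta^{1-d}\to\infty$. For $L\ge1$,
$$b(\delta/L)\le b(\delta)/L,\qquad w(\delta/L)\le L^2w(\delta),\qquad N(\delta/L)\le L^dN(\delta).\tag{D.5}$$
Use (D.4) with $h=\delta/L$ and $L=N(\delta)^{1/(8d)}$. Then $N(h)\le n^{3/4}$ and $\eta=o(r_n)$.

Finally, (D.1) and (D.2) at $h=\delta\wedge\frac14$ give, for all $f\in\mathcal F$,
$$\int(\partial_jf)^2dP_X\lesssim n^{-1}\sum_i\partial_jf(x_i)^2+r_n .$$
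This proves the last assertion of Theorem 4.1. ∎

### D.4 The pivotal limit

First fix $R$ large and then $a$ large. A superscript $R$ refers to the ball $R\mathcal F$, for which $\eta^R\le R^2\eta=o(r_n)$. The certificate built from (D.3) gives
$$\omega^R\lesssim R^2\big(b(h)+w(h)\big)+w(h)\sqrt{N(h)} .$$
Take $h=\delta/L$ with $L=R^{1/(d+2)}$. By (D.5) and Theorem 3.1.1, for large $n$,
$$\lambda_1\le\omega_a^R\le CR^2r_n/L,$$
with $C$ independent of $R$ and $a$. For a null function in $\mathcal F$, Theorem 3.2.1 therefore gives $m\le\lambda_1/R^2\le Cr_n/L$.

The triple $(2V,2\lambda_1/R^2,2\lambda_1/R^2)$ is a certificate for the original ball. By (4), $\|V\|_F\gtrsim r_n$ once $R$ is large. The matrices $V$ and $J(V)$ act on orthogonal subspaces, so
$$r_n\lesssim\nu=\sqrt2\sigma^2\|V^\circ\|_F\lesssim\omega_a^R,$$
with constants independent of $R$ and $a$. Under the null, Theorem 3.2.1 now yields
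$$|E\varphi(S_n/\nu)-E\varphi(\xi)|\le C/L+C_Ra^{-1/2}.$$
If instead $\mathcal T[f_\star]\ge R^2r_n$, then $m\gtrsim L\omega_a^R$. For $a$ large relative to $R$, (B.1) and Chebyshev's inequality give $\mathbb P(S_n/\nu\le cL)\le C/L$.

Also $\hat\sigma^2\to\sigma^2$ in probability. Indeed, $|(I-P)Af_\star|\le a$, $\operatorname{tr}(I-P)\ge8n/9$, and $|(I-P)\varepsilon|^2$ has mean $\sigma^2\operatorname{tr}(I-P)$ and variance $O(n)$.

All these bounds are uniform in $f_\star$. Choose $a=a(R)$ large enough that $C_Ra^{-1/2}\to0$ as $R\to\infty$, and let $R=R_n$ diverge sufficiently slowly. ∎

## E Additional theorems

**Theorem E.1** (Pinkus, 1999, Theorem 4.1). If $\psi\in C^s(\mathbb R)$ is not a polynomial, then linear combinations of the functions $\psi(w^\top x+b)$ approximate every element of $C^s(\mathbb R^d)$, together with its derivatives up to order $s$, uniformly on compact sets.

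**Theorem E.2** (Bramble–Hilbert lemma with Sobolev embedding; Brenner and Scott, 2008, Chapter 4). Let $s>d/2+1$ be an integer, and let $I^+$ be a box whose sides are comparable to $h\le1$. For $f\in H^s(I^+)$ there is a polynomial $p$ of degree below $s$ with
$$\sup_{I^+}\big(|f-p|+h|\nabla(f-p)|\big)\le Ch^{s-d/2}\|f\|_{H^s(I^+)} .$$
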